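\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{d_{TV}}

\begin{document}

\title{Sharp bounds for exponential and Gaussian behavior in the tails of product densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fresen showed that the tails of many smooth product densities contain approximate affine copies of
\[
\Lambda_n(x)=\exp\Big(-x_1-\pi\sum_{i=2}^n x_i^2\Big).
\]
We find the accuracy of the best such approximation for every log-concave product density on $\R^n$, $n\ge2$, conditioned on any half-space that has positive probability and does not contain the mean. Up to universal constants, the total variation distance to the nearest copy of $\Lambda_n$ on that half-space is the least error in a problem of fitting parabolas to the logarithms of the factors. No smoothness is assumed. The factors contribute separately, except for one pair whose errors may cancel. When no two coordinates dominate, this leads to a necessary and sufficient condition for convergence, in fixed or growing dimension.
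\end{abstract}

\section{Introduction}

Let $n\ge2$ and let $f(x)=\prod_1^n\exp(-g_i(x_i))$. The coordinate independence theorem of Fresen \cite[Theorem 6]{Fr} assumes that each $g_i$ is three times differentiable, with $g_i'(y_i)\ne0$ and $g_i''(y_i)>0$ at a point $y$. It provides a matrix $T$ such that
\begin{equation}\label{fresen}
f(y+Tx)=f(y)\Lambda_n(x)e^{\delta(x)},
\end{equation}
and bounds $|\delta(x)|$ in terms of the first three derivatives of the $g_i$. This leaves open which conditions are necessary, whether another choice of $y$ and $T$ does better, and how fast $n$ may grow if the approximation is to describe a whole conditional distribution. We answer these questions for log-concave $f$; precise statements are in Section \ref{main}.

On $\HH=[0,\infty)\times\R^{n-1}$ the function $\Lambda_n$ is a probability density. Let $W$ be a random vector with this density. A \emph{copy of $\Lambda_n$} on a closed half-space $H$ is the law of $y+TW$, where $y+T\HH=H$. If $f$ is a probability density and $P$ is the corresponding law conditioned on $H$, put
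\[
D(f,H)=\inf\{\tv(P,G):G\text{ is a copy of }\Lambda_n\text{ on }H\},
\]
where $\tv(P,G)=\sup_A|P(A)-G(A)|$. Theorem \ref{two-sided} bounds $D(f,H)$ above and below by universal multiples of a single quantity. That quantity involves no derivatives of the $g_i$, and only integrals in one or two variables.

\begin{example}\label{rough}
Up to an additive constant, let each $g_i$ be the piecewise linear function that interpolates $|\cdot|^{3/2}$ at the integers. Then $g_i''=0$ wherever it exists, so \cite[Theorem 6]{Fr} applies at no point. Nevertheless, for $t\ge1$ and $H=\{\sum x_i\ge nt\}$, we have $D(f,H)\le C\sqrt{n/t}$.
\end{example}

The examples are verified at the end of Section \ref{proofs}.

\subsection{Interpretation: conditioning on rare events}

The law of $W$ is the Gauss-exponential law of Balkema and Embrechts \cite{BE}, who study its domain of attraction in a fixed dimension. For a fixed number of independent summands, Balkema, Kl\"uppelberg and Resnick \cite{BKR} derive the tail behavior of the sum from asymptotic normality of the exponentially tilted factors. Theorem \ref{criterion} shows that for log-concave factors, no two of which dominate, a summed form of this normality is exactly what is needed in any dimension, together with divergence of one scale parameter.

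In high dimension the closest work known to us is that of Katsevich and Katsevich \cite{KK}. They approximate densities conditioned on rare events by independent exponential and Gaussian variables, under bounds on derivatives. They allow dependent coordinates and curved boundaries, which we do not. Lower bounds for the Laplace approximation at a smooth interior maximum are given in \cite{Ka}. Our lower bound differs in that it holds for every log-concave product density, and against every copy of $\Lambda_n$ on $H$.

For instance, let $f$ be proportional to $\exp(-\sum|x_i|^q)$ with $q>1$, $q\neq2$ and $n\ge3$. By Theorem \ref{powers}, conditioning on $\sum x_i\ge nt$ with $t>0$ gives an error of exact order $\min\{1,\sqrt{n/t^q}\}$.

\subsection{Interpretation: a converse to Laplace's method}

Laplace's method replaces each $g_i$ by a parabola. One might suspect that $\sum g_i(x_i)$ could be nearly quadratic close to $\partial H$ for some other reason, since the coordinates there satisfy an approximate linear relation. For two coordinates this does happen.

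\begin{example}\label{sines}
Up to additive constants, let $g_1(t)=g_2(t)=(t^2+\sin t)/2$ and $g_i(t)=t^2/2$ for $i\ge3$. If $H=\{x_1+x_2\ge4\pi k\}$ with $k\in\mathbb N$, then $D(f,H)\le C/k$. However, the exponential tilts of $e^{-g_1}$ stay a fixed distance away from all normal laws.
\end{example}

The main part of our proof shows that for log-concave $f$ this is the only kind of cancellation, with a loss that is linear in $D(f,H)$ and independent of $n$.

\subsection{Further discussion}

The converse rests on a stability estimate for Cauchy's functional equation (Lemma \ref{cauchy}). Its proof borrows the doubling argument of Hyers \cite{Hy} and the self-correction idea of Blum, Luby and Rubinfeld \cite{BLR}. Our error functional is of a type familiar from sums of independent random variables \cite{JS}. A constant-factor formula for the total variation distance between two product measures is due to Avital, Kontorovich, Vershynin and Zou \cite{AKVZ}. It does not apply here, because conditioning destroys independence and $T$ is arbitrary.

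We prove no converse without log-concavity, and we do not treat the homothetic and mixed homogeneous functions of \cite{Fr}.

\section{Main results}\label{main}

The letters $C,c$ denote positive constants that may change from line to line. They are universal unless we say otherwise. A \emph{quadratic} is a polynomial of degree at most two.

Fix a closed half-space $H$. Call $p(x)=\sum_1^np_i(x_i)$ \emph{admissible} if each $p_i$ is a quadratic with $p_i''>0$ and the minimizer of $p$ over $\R^n$ lies outside $H$. For such $p$, let $y$ minimize $p$ over $H$, and set
\[
s_i=(p_i'')^{-1/2},\qquad
\beta=\Big(\sum_{i=1}^n\frac{p_i'(y_i)^2}{p_i''}\Big)^{1/2},\qquad
a_i=\frac{s_ip_i'(y_i)}{\beta}.
\]
Then $|a|=1$. Choose a linear isometry $U:\R^{n-1}\to a^\perp$ and define
\[
Tx=\operatorname{diag}(s_1,\dots,s_n)\Big(\frac{x_1}{\beta}a+\sqrt{2\pi}\,U(x_2,\dots,x_n)\Big).
\]
Since $p(y+\operatorname{diag}(s)u)=p(y)+\beta\langle a,u\rangle+|u|^2/2$, we have $y+T\HH=H$ and
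\begin{equation}\label{identity}
p(y+Tx)=p(y)+x_1+\pi\sum_{i=2}^nx_i^2+\frac{x_1^2}{2\beta^2}.
\end{equation}
Put $r_i=g_i-p_i$ and $Z=y+TW$. The coordinate $Z_i$ is distributed as
\[
y_i+s_i\Big(\frac{a_i}{\beta}E+\sqrt{1-a_i^2}\,N\Big),
\]
with $E$ standard exponential and $N$ an independent standard normal variable.

For a finite family $\xi=(\xi_i)$ of extended real random variables, let
\[
\mathcal N(\xi)=\inf_{0<t\le1}\Big\{t+\sum_i\E\Phi_t(\xi_i)\Big\},\qquad
\Phi_t(v)=\min\{v^2/t,|v|,1\}.
\]
This depends only on the individual laws of the $\xi_i$. The \emph{error} of $p$ is
\[
\mathcal E(p)=\beta^{-2}+\min_{j<k}\mathcal N\Big(r_j(Z_j)+r_k(Z_k),\ (r_i(Z_i))_{i\ne j,k}\Big).
\]
Using $\Phi_t(v)\le v^2/t$ one obtains the simple estimate
\begin{equation}\label{simple}
\min\{1,\mathcal E(p)\}\le\beta^{-2}+3\Big(\sum_{i=1}^n\E\, r_i(Z_i)^2\Big)^{1/2}.
\end{equation}

\begin{theorem}[coordinate independence, two-sided]\label{two-sided}
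Let $n\ge2$, let $g_i:\R\to(-\infty,\infty]$ be Borel functions, let $f(x)=\prod_1^n\exp(-g_i(x_i))$, and let $H$ be a closed half-space.

(i) For every admissible $p$ there is $\alpha>0$ such that
\[
f(y+Tx)=\alpha\Lambda_n(x)e^{\delta(x)},\qquad \E\min\{1,|\delta(W)|\}\le C\mathcal E(p).
\]

(ii) Suppose that $f$ is a log-concave probability density, and that $H$ has positive probability and does not contain the mean. Then the conditional law on $H$ is within $C\mathcal E(p)$ of the law of $Z$ in total variation, and
\[
c\min\Big\{1,\inf_p\mathcal E(p)\Big\}\le D(f,H)\le C\min\Big\{1,\inf_p\mathcal E(p)\Big\},
\]
where the infima are over all admissible $p$.
\end{theorem}

In the setting of \cite[Theorem 6]{Fr} one can take for $p_i$ the Taylor polynomial of $g_i$ at $y_i$. Then (\ref{fresen}) holds with
\[
\delta(x)=-\frac{x_1^2}{2\beta^2}-\sum_i r_i\big((y+Tx)_i\big).
\]
By Cauchy--Schwarz, $\beta^{-2}$ is at most the quantity $\sum g_i'(y_i)^2g_i''(y_i)/(\sum g_i'(y_i)^2)^2$, which enters Fresen's bound together with its square root. The direction of $Te_1$ that removes the square root is the one suggested by \cite[Theorem 10]{Fr}.

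The next two results contain no infimum over $p$. In the setting of (ii), write $H=\{\langle\theta,x\rangle\ge L\}$. There is a unique $\lambda>0$ such that the probability measure $\nu=\bigotimes\nu_i$ with density proportional to $e^{\lambda\langle\theta,x\rangle}f(x)$ has its mean on $\partial H$. Indeed, the tilted means of a log-concave density on $\R$ increase continuously to the upper end of its support. Label the coordinates so that the numbers
\[
\sigma_i=\lambda|\theta_i|\Var(\nu_i)^{1/2}
\]
are non-increasing, and put $\sigma=(\sum\sigma_i^2)^{1/2}$. Let $\mathfrak h_i$ be the infimum of the Hellinger distances from $\nu_i$ to the normal laws on $\R$.

\begin{theorem}[necessary and sufficient conditions]\label{criterion}
Consider a sequence of pairs $(f,H)$ as in Theorem \ref{two-sided}(ii), in dimensions $n\ge3$ that may vary, with all $\theta_i\ne0$. Suppose that $\sigma_1\le K(\sum_{i\ge3}\sigma_i^2)^{1/2}$ for a fixed $K\ge1$. Then $D(f,H)\to0$ if and only if
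\[
\sigma\to\infty\qquad\text{and}\qquad\sum_{i=1}^n\mathfrak h_i^2\to0.
\]
\end{theorem}

The assumption on $\sigma_1$ holds with $K=1$ for identical factors and $\theta=(1,\dots,1)$. Example \ref{sines}, with $\theta$ slightly perturbed, shows that it cannot be omitted.

\begin{theorem}[power functions]\label{powers}
Let $q>1$, $q\ne2$, $n\ge3$, and let $f$ be the probability density proportional to $\exp(-\sum|x_i|^q)$. Let $H$ be any closed half-space with $0\notin H$, and let $y$ maximize $f$ on $H$. Then
\[
c_q\min\Big\{1,\sum_{i=1}^n|y_i|^{-q}\Big\}\le D(f,H)^2\le C_q\min\Big\{1,\sum_{i=1}^n|y_i|^{-q}\Big\},
\]
where $0^{-q}=\infty$ and the constants depend only on $q$.
\end{theorem}

The lower bound fails for $n=2$: when $q=4$ and $y=(t,t)$, the expansion in \cite[Example 1]{Fr} and Lemma \ref{mass} below give $D(f,H)=O(t^{-4})$.

\section{Proofs}\label{proofs}

We identify measures with their densities, and write $u\asymp v$ for $cv\le u\le Cv$. For a measure $m$ set
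\[
\|\xi\|_m=\int\min\{1,|\xi|\}\,dm,
\]
and omit $m$ when $\xi$ is a random variable. This functional satisfies the triangle inequality. For probability densities $m,m'$,
\begin{equation}\label{basic}
\big|\|\xi\|_m-\|\xi\|_{m'}\big|\le\tv(m,m'),\qquad \|\log(m/m')\|_m\le3\tv(m,m').
\end{equation}
The second bound follows from $\log u\le u-1$ and $\min\{1,\log u\}\le2(1-1/u)$ for $u\ge1$. We use the following known facts.

\begin{enumerate}
\item[(F1)] Linear images of log-concave measures are log-concave. A log-concave density $k$ on $\R^d$, $d\le3$, with mean zero and identity covariance satisfies $k(z)\le Ce^{-c|z|}$, and $k(z)\ge c_1$ for $|z|\le c_1$, where $c_1\in(0,1)$ is universal. Any sequence of such densities has a subsequence that converges to another one, almost everywhere and locally uniformly inside the support of the limit. See \cite{LV,CS}.

\item[(F2)] If $m$ is a log-concave probability density in any dimension and $R\neq0$ is a quadratic, then $m\{|R|\le t\|R\|_{L^2(m)}\}\le C\sqrt t$ \cite{CW}.

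\item[(F3)] If two continuous compactly supported functions on $\R^n$ have positive integrals, then both have positive integrals over some segment, possibly a point, with respect to a weight $\ell^{n-1}$, where $\ell\ge0$ is affine \cite{LS,KLS}.

\item[(F4)] Let $N,N'$ be jointly Gaussian standard normal variables with correlation $\rho$. Then $|\operatorname{Cov}(u(N),v(N'))|\le|\rho|(\E u(N)^2\,\E v(N')^2)^{1/2}$ \cite{Ge}. If $\rho\ge0$, then $\PP\{N\in A,N'\in A\}\le\PP\{N\in A\}^{2/(1+\rho)}$, by hypercontractivity \cite{Ne}.

\item[(F5)] Two non-degenerate Gaussian laws with equal means and covariances $\Sigma,\Sigma'$ are at total variation distance $\asymp\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}\}$ \cite{DMR}.
\end{enumerate}

We begin with the upper bounds. The first lemma is an application of localization and serves only as a tool.

\begin{lemma}\label{mass}
There is $c_0>0$ such that if $h=\Lambda_ne^\delta:\R^n\to[0,\infty)$ is log-concave and $\|\delta(W)\|<c_0$, then $\int_\HH|h-\Lambda_n|\le C\|\delta(W)\|$.
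\end{lemma}

\begin{proof}
Replace $g=-\log h$ by $\inf_z\{g(z)+j|\cdot-z|\}$ and let $j\to\infty$. By bounded convergence and Fatou's lemma, we may assume that $h$ is positive and continuous. Suppose the conclusion fails with a large constant $C_0$. For a suitable continuous, compactly supported, log-concave approximation $\chi$ of $1_\HH$, both
\[
(c_0-\min\{1,|\delta|\})\chi\Lambda_n\quad\text{and}\quad(|e^\delta-1|-C_0\min\{1,|\delta|\})\chi\Lambda_n
\]
have positive integrals. By (F3) there is a probability measure $m\propto\ell^{n-1}\chi\Lambda_n$ on a segment with
\[
\varepsilon:=\|\delta\|_m<c_0,\qquad\int|e^\delta-1|\,dm>C_0\varepsilon.
\]
We have $|e^\delta-1|\le2\min\{1,|\delta|\}$ where $\delta\le1$. So $m$ is not a point mass, and for a contradiction it suffices to prove $\int_{\{\delta\ge1\}}e^\delta dm\le C\varepsilon$.

Parametrize the line so that $m$ has mean $0$ and variance $1$. Along it, $-\log\Lambda_n$ has a constant second derivative $\kappa\geq0$. The Brascamp--Lieb inequality $\Var(m)\le1/\kappa$ \cite{BL} gives $\kappa\le1$. Hence $\delta(t)-t^2/2$ is concave. Also $k=e^\delta m$ is log-concave.

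By (F1) there is $t_*$ with $|t_*|\le c_1/2$ and $|\delta(t_*)|<1$. Let $t_0$ be the first point to its right with $\delta(t_0)=1$. If there is none, or if $m(t_0)=0$, this side contributes nothing. Otherwise, for $0<u\le c_1/4$,
\[
1-2\delta(t_0-u)+\delta(t_0-2u)\le u^2\le1/4,
\]
so $|\delta|\ge1/4$ at $t_0-u$ or at $t_0-2u$. On $[t_0-c_1/2,t_0]$ we have $m\ge\min\{m(-c_1),m(t_0)\}\ge cm(t_0)$. Therefore $m(t_0)\le C\varepsilon$. Thus $k(t_0)\le C\min\{\varepsilon,e^{-c|t_0|}\}$, while $k(t_*)\ge c$. For small $c_0$ this gives $\log(k(t_*)/k(t_0))\ge c(t_0-t_*)$. By log-concavity, $k(t_0+u)\le C\varepsilon e^{-cu}$ for $u>0$. Integrate, and argue in the same way to the left of $t_*$.
\end{proof}

For admissible $p$ with $\beta\ge1$, let $Z'$ denote $Z$ conditioned on $W_1\le\beta$. The law of $Z'$ is at most twice that of $Z$, and their distance is $e^{-\beta}\le\beta^{-2}$.

\begin{lemma}\label{variance}
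Let $I\subseteq\{i:a_i^2\le1/2\}$. For bounded Borel functions $h_i$,
\begin{equation}\label{var}
\Var\sum_{i\in I}h_i(Z_i')\le7\sum_{i\in I}\E h_i(Z_i')^2.
\end{equation}
If $0\le h_i\le1$, then also
\begin{equation}\label{untruncate}
\sum_{i\in I}\E h_i(Z_i)\le2\sum_{i\in I}\E h_i(Z_i')+C\beta^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Given $W_1/\beta=u$, the vector $((Z_i-y_i)/s_i)_i$ is Gaussian with mean $ua$, and its covariance is the projection onto $a^\perp$. Let $\gamma_{i,u}$ be the conditional law of $Z_i$, and let $v_i^2=\int h_i^2d\gamma_{i,u}$. For distinct $i,k\in I$ the conditional correlation is at most $2|a_ia_k|$ in absolute value. By (F4), the conditional variance of the sum is at most $\sum v_i^2+2(\sum|a_i|v_i)^2\le3\sum v_i^2$. For $u\le1$, Cauchy--Schwarz gives
\[
\Big|\int h_i\,d\gamma_{i,u}-\int h_i\,d\gamma_{i,0}\Big|\le v_i(e^{2a_i^2}-1)^{1/2}\le2|a_i|v_i.
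\]
So the conditional mean is within $2(\sum v_i^2)^{1/2}$ of a constant, and (\ref{var}) follows. If $0\le h_i\le1$, then
\[
\int h_i\,d\gamma_{i,u}-2\int h_i\,d\gamma_{i,u'}\le2\int(\sqrt{\gamma_{i,u}}-\sqrt{\gamma_{i,u'}})^2\le Ca_i^2(u-u')^2.
\]
Sum over $i$, and integrate $u$ and $u'$ against the unconditioned and conditioned laws of $W_1/\beta$. This gives (\ref{untruncate}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{two-sided}, upper bounds]
We may assume $\mathcal E(p)\le1$, so that $\beta\ge1$. Choose a pair $j,k$ and a value of $t$ that attain $\mathcal E(p)$ within a factor of two. Since $\min\{1,|v|\}\le t+\Phi_t(v)$, we have $\|r_j(Z_j)+r_k(Z_k)\|\le2\mathcal E(p)$. The same bound holds for $r_i(Z_i)$ if $i\ne j,k$ and $a_i^2>1/2$, and there is at most one such $i$.

Let $I$ consist of the remaining indices. Put $h_i=r_i$ where $|r_i|\le t$, and $h_i=0$ elsewhere. Then $h_i^2\le t\Phi_t(r_i)$ and $\min\{1,|r_i-h_i|\}\le\Phi_t(r_i)$. With $b=\sum_I\E h_i(Z_i')$ and $V=\sum_I\E\Phi_t(r_i(Z_i))$, inequality (\ref{var}) gives
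\[
\Big\|\sum_Ir_i(Z_i')-b\Big\|\le2V+\sqrt{14tV}\le C\mathcal E(p).
\]
Replacing $Z'$ by $Z$ costs at most $\beta^{-2}$. By (\ref{identity}), part (i) holds with $\alpha=e^{-p(y)-b}$. Lemma \ref{mass} and normalization then give the upper bounds in (ii).
\end{proof}

The lower bound needs several further lemmas.

\begin{lemma}\label{poly}
Let $m$ be a log-concave probability density, let $m'\le m$ be a measure of mass $\alpha>0$, and let $R$ be a quadratic.

(a) $\min\{1,\|R\|_{L^2(m)}\}\le C_\alpha\|R\|_{m'}$.

(b) Suppose that $m'=\alpha\,m_1\otimes m_2$, where $m_1,m_2$ are probability measures in the vector variables $z_1,z_2$. If $\|\psi(z_1)-R(z_1,z_2)\|_m\le\varepsilon$, then $\|\psi(z_1)-R(z_1,z_2^*)\|_m\le C_\alpha\varepsilon$ for some $z_2^*$.
\end{lemma}

\begin{proof}
By (F2), $|R|\ge c\alpha^2\|R\|_{L^2(m)}$ on a set of $m'$-measure at least $\alpha/2$. This gives (a). For (b), use Fubini's theorem to choose $z_2^*$ with $\|\psi-R(\cdot,z_2^*)\|_{m_1}\le\varepsilon/\alpha$. Then $\|R(z_1,z_2)-R(z_1,z_2^*)\|_{m'}\le2\varepsilon$, and (a) applies to this difference.
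\end{proof}

\begin{lemma}[stability of Cauchy's equation]\label{cauchy}
Let $0<\eta\le1/2$ and $|v|\le K$. For $j,k\in\{0,1\}$ let
\[
w_{jk}=vE+\zeta+\zeta_j+\zeta_k',
\]
where the six variables are independent, $E$ is standard exponential, $\zeta$ is $N(0,1-2\eta^2)$, and the others are $N(0,\eta^2)$. For Borel $\psi:\R\to\R$ put $\Theta(\psi)=\sum(-1)^{j+k}\psi(w_{jk})$. If $\varepsilon>0$ and $\|\Theta(\psi)\|\le\varepsilon$, then there is an affine function $l$ with
\[
\|(\psi-l)(w_{00})\|\le C_{\eta,K}\,\varepsilon.
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\eta$ and $K$. In the first two steps $v=0$.

\emph{Step 1: a qualitative version.} Suppose that $\Theta(\psi_m)\to0$ in probability. We show that $\psi_m-l_m\to0$ locally in measure for some affine $l_m$. Write $\Delta_h\psi(x)=\psi(x+h)-\psi(x)$. The vector $(w_{00},\zeta_1-\zeta_0,\zeta_1'-\zeta_0')$ is a non-degenerate Gaussian, so $\Delta_h\Delta_{h'}\psi_m(x)\to0$ locally in measure in $(x,h,h')$. For any bounded sequence $h_m$,
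\[
\Delta_{h_m}\Delta_{h'}\psi_m(x)=\Delta_{h_m-t}\Delta_{h'}\psi_m(x+t)+\Delta_t\Delta_{h'}\psi_m(x).
\]
Letting $t$ range over $[0,1]$ shows that the left side tends to zero locally in measure in $(x,h')$. Hence, if $b_m(h)$ is a median of $\Delta_h\psi_m$ on $[0,1]$, then $\Delta_{h_m}\psi_m-b_m(h_m)\to0$ locally in measure. Since $h_m$ was arbitrary,
\[
b_m(h+h')-b_m(h)-b_m(h')\to0\quad\text{locally uniformly.}
\]
Subtract a linear function from $\psi_m$ so that $b_m(1)=0$. The number $M_m=\sup_{[0,1]}|b_m|$ is finite, because $\psi_m$ is bounded on $[0,2]$ outside a set of measure $1/8$. For $h\in[0,1]$ we have $2b_m(h)=b_m(2h)+o(1)$, and $b_m(2h)=b_m(2h-1)+o(1)$ if $2h>1$. Thus $2M_m\le M_m+o(1)$. It follows that $b_m\to0$ locally uniformly, so $\Delta_h\psi_m(x)\to0$ locally in measure in $(x,h)$. Subtracting a median of $\psi_m$ on $[0,1]$ proves the claim.

\emph{Step 2: a linear bound.} Define $\alpha$ by $3\alpha^{\eta^2/2}=1/8$. By Step 1 there is $\alpha'>0$ such that $\|\Theta(\varphi)\|\le\alpha'$ implies $\PP\{|(\varphi-l)(w_{00})|>1\}\le\alpha$ for some affine $l$. We may assume that $t_0=\varepsilon/\alpha'\le1/4$, and apply this to $\varphi=\psi/t_0$. After an affine function is subtracted from $\psi$, the function $\tau(t)=\PP\{|\psi(w_{00})|>t\}$ is at most $\alpha$ for $t\ge t_0$.

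If $|\psi(w_{00})|>4t$ and $|\Theta(\psi)|\le t$, then $|\psi|>t$ at one of the other three points. Each of these has correlation in $[0,1-\eta^2]$ with $w_{00}$. By (F4), for $t\ge t_0$,
\[
\tau(4t)\le\PP\{|\Theta(\psi)|>t\}+3\tau(t)^{1+\eta^2/2}\le\PP\{|\Theta(\psi)|>t\}+\tau(t)/8.
\]
Therefore $\int_0^1\tau=4\int_0^{1/4}\tau(4t)\,dt\le4t_0+4\varepsilon+\frac12\int_0^1\tau$. This is the required bound.

\emph{Step 3: general $v$.} Let $\|\cdot\|_s$ refer to the conditional law given $E=s$, with functions on $\R$ evaluated at $w_{00}$. Put $\varepsilon(s)=\varepsilon+\|\Theta(\psi)\|_s$, so that $\int_0^\infty\varepsilon(s)e^{-s}ds\le2\varepsilon$. Step 2 gives affine $l_s$ with $\|\psi-l_s\|_s\le C\varepsilon(s)$. If $|s-s'|\le2$, the two conditional laws of $w_{00}$ have a common minorant of mass $c$. By Lemma \ref{poly}(a),
\[
\|l_s-l_{s'}\|_s\le C(\varepsilon(s)+\varepsilon(s')).
\]
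For affine $l$ we have $\|l\|_s\asymp\min\{1,|l(vs)|+|l'|\}$, and so $\|l\|_s\le C(1+|s-s'|)\|l\|_{s'}$ for all $s,s'$. For integers $k\geq0$ choose $u_k\in[k,k+1]$ with $\varepsilon(u_k)\le\int_k^{k+1}\varepsilon(s)ds$. Telescoping gives, for $s\in[k,k+1]$,
\[
\|\psi-l_{u_0}\|_s\le C\varepsilon(s)+C\sum_{j=0}^k(1+k-j)\varepsilon(u_j).
\]
The integral of the right side against $e^{-s}ds$ is at most $C\varepsilon+C\sum_je^{-j}\varepsilon(u_j)\le C\varepsilon$.
\end{proof}

The next lemma handles the exceptional pair. Its constant does not depend on the correlation of the two coordinates.

\begin{lemma}\label{pair}
Let $m$ be a log-concave probability density on $\R^2$, let $g_1,g_2:\R\to(-\infty,\infty]$ be convex, and let $R$ be a quadratic. If $\varepsilon>0$ and $\|g_1(x_1)+g_2(x_2)-R\|_m\le\varepsilon$, then there are quadratics $p_1,p_2$ with $p_i''>0$ and
\[
\|(g_1-p_1)(x_1)+(g_2-p_2)(x_2)\|_m\le C\varepsilon.
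\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. After an affine change in each coordinate, $x_1$ and $x_2$ have mean $0$, variance $1$ and non-negative covariance. Put $h^2=\Var(x_1-x_2)\le2$ and write
\[
R=\alpha_1x_1^2+\alpha_2x_2^2+\kappa(x_1-x_2)^2+\text{an affine function}.
\]
In coordinates where the covariance is the identity, the vectors $v_1=(bh,0)$, $v_2=(0,bh)$ and $v_3=(b,b)$ have length at most $\sqrt2b$. Take $b=c_1/8$. By (F1) and averaging over translates, for any $i,j$ there is a parallelogram with sides $v_i,v_j$ (degenerate if $i=j$) at whose vertices $|g_1+g_2-R|\le C\varepsilon$. The mixed difference of $g_1+g_2$ is zero for $(v_1,v_2)$. By convexity it is non-negative for each $(v_i,v_3)$. Comparison with the mixed differences of $R$ gives
\[
|\kappa|h^2\le C\varepsilon,\qquad\alpha_1,\alpha_2\ge-C\varepsilon/h,\qquad\alpha_1+\alpha_2\ge-C\varepsilon.
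\]
Delete the term containing $\kappa$. Add $C\varepsilon(x_1^2+x_2^2)$ to make $\alpha_1+\alpha_2$ positive. Then add $t(x_1^2-x_2^2)$, with $|t|\le C\varepsilon/h$, to make both coefficients positive. Since $\int|x_1^2-x_2^2|\,dm\le2h$, these changes move $R$ by at most $C\varepsilon$ in $L^1(m)$.
\end{proof}

Now let $(f,H)$ be as in Theorem \ref{two-sided}(ii), with conditional law $P$. Let $G$ be a copy of $\Lambda_n$ on $H$ with $\tv(P,G)\le\varepsilon$, where $\varepsilon>0$. If all $\theta_i\ne0$, an affine change in each coordinate brings us to the following \emph{standard position}:
\[
S=\sum_{i=1}^nx_i,\qquad H=\{S\ge0\},\qquad P\propto e^{-S}1_H\,\nu,
\]
where $\nu_i$ has mean zero and variance $\sigma_i^2$. For a non-empty set $B$ of indices, put $S_B=\sum_Bx_i$ and $\sigma_B^2=\sum_B\sigma_i^2$, and let $k_B$ be the density of $S_B$ under $\nu$. Marginals on $\R^B$ are denoted by $P_B$, $\nu_B$, and so on.

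Under $G$, the variable $S$ is exponential, and $x$ is a fixed vector times $S$ plus an independent Gaussian vector. In particular, any surjective linear image of $x$ that includes $S$ as a coordinate has $G$-density $\exp(\text{a quadratic})$ on $\{S\ge0\}$.

\begin{lemma}\label{block}
In standard position, let $(B,B',B'')$ be a partition of the indices into non-empty sets with $\sigma_B\le K\sigma_{B'}$ and $\sigma_{B'}\le\sigma_{B''}$. With constants depending only on $K$, the following hold if $\varepsilon\le c$.

(a) $P_B\le C\nu_B$, and the $P$-density of $S_B/\sigma_B$ is at least $c$ on $[-c,c]$.

(b) There is a quadratic $R$ on $\R$ with $\|(\log k_B-R)(S_B)\|_G\le C\varepsilon$. On each bounded interval the $G$-density of $S_B/\sigma_B$ has a positive lower bound depending only on $K$ and the interval.

(c) There is a quadratic $Q_B$ on $\R^B$ with $\|\sum_Bg_i(x_i)-Q_B(x_B)\|_P\le C\varepsilon$.
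\end{lemma}

\begin{proof}
Let $\omega=\min\{1,\sigma\}$. We have $\sigma_{B''}\ge c\sigma$, and (F1) gives $\int_He^{-S}d\nu\asymp\omega/\sigma$. So, for a number $J\asymp\sigma/\omega$, the $P$-density of $(x_B,S)$ on $\{S\geq 0\}$ is
\begin{equation}\label{marginal}
J\,\nu_B(x_B)\,k_{B^c}(S-S_B)\,e^{-S}.
\end{equation}
Integrating out $S$ gives $P_B\le J\min\{1,C/\sigma\}\nu_B\le C\nu_B$. Next consider the triple
\[
(w,u,z)=(S_B/\sigma_B,\ S_{B'}/\sigma_{B'},\ S/\omega).
\]
Its $P$-density on $\{z\geq0\}$ is
\[
J\omega\cdot\sigma_Bk_B(S_B)\cdot\sigma_{B'}k_{B'}(S_{B'})\cdot k_{B''}(S-S_B-S_{B'})\,e^{-S}.
\]
By (F1) this is at most $C$, and at least $c$ on $[-c,c]^2\times[0,c]$. This proves (a).

Under $G$, every unit linear functional of the triple lies in $[-1,1]$ with probability at least $c$. By (F1) its variance and its mean are bounded. Let $\Sigma$ be the $G$-covariance of the triple. The ellipsoid $\{|\Sigma^{-1/2}(\cdot-\text{mean})|\le3\}$ has $G$-probability at least $2/3$. It therefore has $P$-probability at least $1/2$ and volume at least $c$. Hence $cI\le\Sigma\le CI$. Under $G$ we may thus write
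\[
(w,u)=v_0+Ev_1+\Gamma,\qquad|v_0|,|v_1|\le C,\qquad cI\le\operatorname{Cov}\Gamma\le CI.
\]
Here $E$ is the standard exponential multiple of $S$, and $\Gamma$ is an independent centered Gaussian vector, whose covariance is a Schur complement of $\Sigma$. This gives the second assertion of (b).

For a small $\eta=\eta(K)$ we can decompose $\Gamma$ into independent centered Gaussian terms,
\[
\Gamma=\Gamma'+\zeta_0\,(1,0)+\zeta_0'\,(1,-\sigma_B/\sigma_{B'}),\qquad\Var\zeta_0=\Var\zeta_0'=\eta^2\Var\Gamma_1.
\]
Let $\zeta_1,\zeta_1'$ be further independent copies. Using $(\zeta_j,\zeta_k')$ in place of $(\zeta_0,\zeta_0')$ produces four triples, each with the original $G$-law. They share the same $S$. Moreover $S_{B'}$ does not depend on $j$, and $S_{B''}$ does not depend on $k$.

The logarithm of the ratio of the $P$-density of the triple to its $G$-density is
\[
F=\log k_B(S_B)+\log k_{B'}(S_{B'})+\log k_{B''}(S_{B''})+\text{a quadratic},
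\]
and $\|F\|_G\le3\varepsilon$ by (\ref{basic}). Form the alternating sum of $F$ over the four triples, on the event that all four values are finite. The second and third terms cancel. The quadratic contributes $2\kappa(\zeta_1-\zeta_0)(\zeta_1'-\zeta_0')$ for a constant $\kappa$, which is also the alternating sum of $\kappa w^2$.

Define $\psi(w)=\log k_B(\sigma_Bw)+\kappa w^2$ where this is finite, and $\psi=0$ elsewhere. Its alternating sum $\Theta$ satisfies $\|\Theta\|\le12\varepsilon$. Apply Lemma \ref{cauchy} after an affine change of $w$. Since $G\{k_B(S_B)=0\}\le\varepsilon$, we obtain (b).

By (\ref{marginal}), the $P$-density of $(x_B,S)$ divided by that of $(S_B,S)$ is $\nu_B(x_B)/k_B(S_B)$. Apply (\ref{basic}) to both marginals, and use (b). Since $-\log\nu_i$ differs from $g_i$ by an affine function, we get $\|\sum_Bg_i-Q(x_B,S)\|_P\le C\varepsilon$ for a quadratic $Q$. By (\ref{marginal}) and (F1), the law of $(x_B,S)$ dominates $c$ times the product of $\nu_B(\,\cdot\mid|S_B|\le c\sigma)$ and the uniform law on $[0,c\omega]$. Lemma \ref{poly}(b) now removes the dependence on $S$ and proves (c).
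\end{proof}

\begin{lemma}[only one pair can cancel]\label{rigid}
Let $(f,H)$ be as in Theorem \ref{two-sided}(ii), with $D(f,H)<\varepsilon\le c$. After relabelling the coordinates, there are quadratics $p_i$ with $p_i''>0$ and a number $b$ such that $r_i=(g_i-p_i)(x_i)$ satisfy
\begin{equation}\label{three}
\|r_1+r_2\|_P+\Big\|\sum_{i\ge3}r_i-b\Big\|_P+\Big\|\Big(\sum_{i\ge3}r_i^2\Big)^{1/2}\Big\|_P\le C\varepsilon.
\end{equation}
If all $\theta_i\ne0$, one may use the labelling $\sigma_1\ge\dots\ge\sigma_n$.
\end{lemma}

\begin{proof}
Choose $G$ with $\tv(P,G)<\varepsilon$. By (\ref{basic}), $\sum_1^ng_i$ is within $3\varepsilon$ of a quadratic in $\|\cdot\|_G$. For $n=2$ the result therefore follows from Lemma \ref{pair}. For $n\ge3$, a small rotation of $H$ and $G$ changes $P$ and $G$ arbitrarily little in total variation. So we may assume that all $\theta_i\ne0$, and pass to standard position.

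\emph{Step 1: separating the variables.} Split $\{3,\dots,n\}$ into residue classes modulo $3$, and let $A$ be a non-empty class. For non-empty $B\subseteq A$ let $B'=B-1$, and let $B''$ consist of all remaining indices. Then $B''\supseteq B-2$, so $\sigma_B\le\sigma_{B'}\le\sigma_{B''}$. Lemma \ref{block}, with $K=1$, supplies quadratics $Q_B$. Put $Q_\emptyset=0$. Since $P_A\le C\nu_A$, Lemma \ref{poly}(a) gives
\[
\|Q_A-Q_B-Q_{A\setminus B}\|_{L^2(\nu)}\le C\varepsilon\qquad(B\subseteq A).
\]
Write $Q_A=\sum_Ap_i(x_i)+O_A$, where $O_B=\sum_{i<k,\ i,k\in B}b_{ik}x_ix_k$. With $R_B=\sum_Bp_i+O_B-Q_B$,
\[
Q_A-Q_B-Q_{A\setminus B}=(O_A-O_B-O_{A\setminus B})+R_B+R_{A\setminus B}.
\]
Under $\nu$ the coordinates are independent and centered, so the three terms on the right are uncorrelated. Each has variance at most $C\varepsilon^2$. Averaging the first variance over all $B$ gives $\frac12\Var_\nu O_A$. Thus $\Var_\nu O_B\le\Var_\nu O_A\le C\varepsilon^2$, and so $\Var_\nu(\sum_Bp_i-Q_B)\le C\varepsilon^2$. Use $P_A\le C\nu_A$ again and add over the three classes. We find constants $b_B$ with
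\begin{equation}\label{subsets}
\Big\|\sum_{i\in B}r_i-b_B\Big\|_P\le C\varepsilon\qquad\text{for every }B\subseteq\{3,\dots,n\}.
\end{equation}

\emph{Step 2: the sum of squares.} Let $X,X'$ be independent with law $P$, and put $v_i=r_i(X_i)-r_i(X_i')$ for $i\ge3$. By (\ref{subsets}), $\|\sum\pm v_i\|\le C\varepsilon$ for every choice of signs. For random signs and fixed $v$, the Paley--Zygmund inequality gives $\PP\{|\sum\pm v_i|\ge|v|/2\}\ge3/16$. Hence $\E\min\{1,|v|\}\le C\varepsilon$. Fix a suitable value of $X'$ and absorb the constants $r_i(X_i')$ into the $p_i$. The last two terms of (\ref{three}) are then at most $C\varepsilon$.

The bound on the last term has the following consequence. If $\varepsilon\le c\alpha$ and $e_i\ge0$, then
\begin{equation}\label{quantile}
P\{|r_i|\ge e_i\}\ge\alpha\ \text{ for all }i\ge3\quad\Longrightarrow\quad\sum_{i\ge3}e_i^2\le C_\alpha\varepsilon^2.
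\end{equation}
Indeed, for $t=C\varepsilon/\alpha$ the event $\{\sum_{i\geq3} r_i^2\le t^2\}$ has probability at least $1-\alpha/2$. Integrating $\sum_{i\geq3} r_i^2$ over it gives $t^2\ge\frac\alpha2\sum e_i^2$.

\emph{Step 3: convexity.} Put $\kappa_i=\sigma_i^2\max\{0,-p_i''\}$. If $\kappa_i>0$, convexity of $g_i$ shows that the second differences of $r_i$ with step $h\sigma_i$ are at least $h^2\kappa_i$. Lemma \ref{block}(a), with $B=\{i\}$, then gives $P\{|r_i|\ge c\kappa_i\}\ge c$. By (\ref{quantile}), $\sum\kappa_i^2\le C\varepsilon^2$.

Add $(\kappa_i+\varepsilon/n)(x_i^2/\sigma_i^2-1)$ to $p_i$. This makes $p_i''>0$. Under $\nu$ the added terms are independent and centered, with total variance at most $C\varepsilon^2$. Since $P_A\le C\nu_A$ for each class, both bounds from Step 2 are preserved.

\emph{Step 4: the remaining pair.} We now have $\|g_1(x_1)+g_2(x_2)-R(x)\|_G\le C\varepsilon$ for a quadratic $R$ on $\R^n$. By Gaussian regression, under $G$ the vector $x$ is an affine function of $(x_1,x_2,S)$ plus an independent residual. Fixing a suitable value of the residual, we may assume that $R$ depends only on $(x_1,x_2,S)$.

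Replace $S$ by the residual $z$ of its linear regression on $(x_1,x_2)$. By (F1) in dimension three, the law of $((x_1,x_2),z)$ dominates $c$ times the product of uniform laws on an ellipse and an interval. Lemma \ref{poly}(b) removes the dependence on $z$. Lemma \ref{pair} then supplies $p_1$ and $p_2$, and (\ref{basic}) transfers the bound from $G$ to $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two-sided}, lower bound]
Suppose that $\tv(P,G)<\varepsilon\le c$, and take $p$ from Lemma \ref{rigid}. It suffices to show that $p$ is admissible and $\mathcal E(p)\le C\varepsilon$.

Let $\gamma^p$ be the probability density proportional to $e^{-p}1_H$. By (\ref{basic}) and (\ref{three}), $\|p+\log G-b'\|_G\le C\varepsilon$ for some constant $b'$. Lemma \ref{mass} gives
\begin{equation}\label{gaussian}
\tv(\gamma^p,G)+\tv(\gamma^p,P)\le C\varepsilon.
\end{equation}
Let $E$ be the affine function that vanishes on $\partial H$ and is standard exponential under $G$. Under $\gamma^p$ it has a density $\exp(-b_0-b_1t-b_2t^2/2)$ on $[0,\infty)$, with $b_2>0$. By (\ref{basic}) and Lemma \ref{poly}(a), $|b_1-1|+b_2\le C\varepsilon$. Under the unconditioned Gaussian law proportional to $e^{-p}$, the mean of $E$ is $-b_1/b_2<0$ and its variance is $1/b_2$. So $p$ is admissible, and $\beta^{-2}=b_2/b_1^2\le C\varepsilon$.

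By (\ref{identity}), the laws of $Z$ and $Z'$ are within $C\beta^{-2}$ of $\gamma^p$. Hence (\ref{three}) holds under both. Let $I=\{i\ge3:a_i^2\le1/2\}$ and $\xi=(r_i(Z_i'))_{i\in I}$. Choose $t=C\varepsilon\le1$ so that $\PP\{|\xi|>t\}\le1/4$.

For $s\ge t$ let $M_s$ count the indices with $|\xi_i|>s$. By (\ref{var}) and Cauchy--Schwarz,
\[
\frac{\E M_s}{7+\E M_s}\le\PP\{M_s>0\}\le\PP\{|\xi|>s\}\le\frac14.
\]
So $\E M_s\le10\,\PP\{|\xi|>s\}$, and
\[
\sum_I\E\big[\Phi_t(\xi_i);|\xi_i|>t\big]=t\,\E M_t+\int_t^1\E M_s\,ds\le10\,\E\min\{1,|\xi|\}\le C\varepsilon.
\]
Next let $V$ be the sum of those $\xi_i^2$ that are at most $t^2$. By (\ref{var}), $\Var V\le7t^2\E V$. Also $\PP\{V\le t^2\}\ge3/4$. Chebyshev's inequality gives $\E V\le12t^2$. Together these bounds yield $\sum_I\E\Phi_t(\xi_i)\le C\varepsilon$, and by (\ref{untruncate}) the same holds with $Z$ in place of $Z'$.

There remain $r_1+r_2$ and at most one further term. These are controlled by (\ref{three}), since $\Phi_t(v)\le\min\{1,|v|\}$. Hence $\mathcal E(p)\le C\varepsilon$.
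\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Work in standard position, with constants depending on $K$. The \emph{blocks} are $\{1\}$, $\{2\}$ and the non-empty residue classes of $\{3,\dots,n\}$ modulo $3$. Lemma \ref{block} applies to each of these at most five sets. For $\{1\}$ and $\{2\}$, take $B'$ to be the set of odd indices $i\ge3$, so that $\sigma_{B'}^2\ge\frac12\sum_{i\ge3}\sigma_i^2$.

We use two observations. First, the Hellinger affinity is multiplicative. So $\sum\mathfrak h_i^2\to0$ if and only if $\tv(\nu,\gamma)\to0$ for some Gaussian product measures $\gamma$. Second, suppose that $\gamma$ is any Gaussian law with $\tv(\nu,\gamma)\to0$. By the compactness in (F1), linear functionals of $\nu$-variance $1$ have $\gamma$-mean $o(1)$ and $\gamma$-variance $1+o(1)$, uniformly.

\emph{Sufficiency.} Take Gaussian products $\gamma$ as above and define $p$ by $e^{-p}=e^{-S}\gamma$. If $S$ has $\gamma$-mean $m$ and $\gamma$-variance $v^2$, then $m=o(\sigma)$ and $v\sim\sigma$. So $p$ is eventually admissible, with $\beta=(v^2-m)/v\to\infty$. The computation following (\ref{marginal}) gives $\gamma^p_B\le C\gamma_B$ for each block. By (\ref{basic}), $\log(\nu/\gamma)=\sum_B\log(\nu_B/\gamma_B)$ tends to zero in $\gamma^p$-probability, and hence in probability at $Z$. Since $f\propto e^{-p}\nu/\gamma$, identity (\ref{identity}) and Lemma \ref{mass} give $D(f,H)\to0$.

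\emph{Necessity.} Let $B$ be a block, and let $k$ be a subsequential limit of the $\nu$-densities of $S_B/\sigma_B$, as in (F1). By Lemma \ref{block}(b), their logarithms differ from quadratics by terms tending to zero locally in measure on $\R$. These quadratics converge in measure on $[-c_1,c_1]$, so their coefficients converge. Thus $\log k$ is a quadratic on all of $\R$, and $k$ is standard normal.

By independence of the blocks, $S/\sigma$ and $S_{B^c}/\sigma_{B^c}$ are also asymptotically standard normal under $\nu$. Their densities converge locally uniformly by (F1). If $\sigma\to\sigma_\infty<\infty$ along a subsequence, the $P$-law of $S/\sigma$ converges in total variation to the density proportional to $\exp(-\sigma_\infty t-t^2/2)$ on $[0,\infty)$. This is not a limit of exponential laws. Hence $\sigma\to\infty$.

It now follows from (\ref{marginal}) that for each fixed $M$, the ratio $P_B/\nu_B$ is eventually bounded below on $\{|S_B|\le M\sigma_B\}$. The conditional law of $x_B$ given $S_B$ is the same under $P$ and $\nu$. Under the measure $\gamma^p$ of (\ref{gaussian}) it is Gaussian, with constant covariance and with mean affine in $S_B$. By (\ref{gaussian}), the distance between these conditional laws tends to zero in $P$-probability, and therefore in $\nu$-probability. Integrate the Gaussian conditional law against $N(0,\sigma_B^2)$, and take the product over the blocks. The result is a Gaussian law $\gamma$ with $\tv(\nu,\gamma)\to0$.

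It remains to replace $\gamma$ by a product. Let $\Sigma$ be the $\gamma$-covariance of $(x_i/\sigma_i)_i$. By the second observation, $\Sigma-I\to0$ in operator norm. Since $\nu$ is a product, $\tv(\gamma,\gamma_A\otimes\gamma_{A^c})\le3\tv(\nu,\gamma)$ for every set $A$. By (F5), $\sum_{i\in A,\,j\notin A}\Sigma_{ij}^2\to0$ uniformly in $A$. Averaging over $A$ gives $\sum_{i\ne j}\Sigma_{ij}^2\to0$. By (F5) again, $\tv(\gamma,\bigotimes\gamma_i)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{powers}]
Constants may depend on $q$. For the upper bound we may assume that all $|y_i|\ge1$. The second order Taylor polynomials of the $g_i$ at $y_i$ are admissible, with $s_i\asymp|y_i|^{1-q/2}$ and $\beta^2=\frac q{q-1}\sum|y_i|^q$. The Taylor remainder of $|1+v|^q$ is at most $C(|v|^3+|v|^{q+3})$ in absolute value, so
\[
|r_i(y_i+s_iu)|\le C|y_i|^{-q/2}(|u|^3+|u|^{q+3}).
\]
Hence $\E r_i(Z_i)^2\le C|y_i|^{-q}$, and (\ref{simple}) applies.

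For the lower bound, continuity under rotations of $H$ lets us assume that all $\theta_i\ne0$. Let $D(f,H)<\varepsilon$ with $\varepsilon$ small, and take $r_i$ from Lemma \ref{rigid}. In the original coordinates, let $z_i$, $m_i$ and $d_i$ be the mode, mean and standard deviation of $\nu_i$, and put $b_i=1+|z_i|$. By homogeneity, $z=\kappa y$ for some $\kappa>0$. By (F1) and log-concavity, $|m_i-z_i|\le Cd_i$, and $d_i$ is comparable to the length of the interval on which $\nu_i\ge\nu_i(z_i)/e$. Thus $d_i\asymp b_i^{1-q/2}$, by Taylor's theorem for large $|z_i|$ and by compactness otherwise.

For $i\ge3$, Lemma \ref{block}(a) shows that $P_i\ge c/d_i$ on $[m_i-cd_i,m_i+cd_i]$. On the quarter $J$ of this interval farthest from zero we have $|t|\asymp b_i$, so $|g_i'''|\asymp b_i^{q-3}$ there. The third differences of $r_i$ within $J$, with step $|J|/4$, therefore have absolute value at least $cd_i^3b_i^{q-3}\ge cb_i^{-q/2}$. It follows that $P\{|r_i|\ge cb_i^{-q/2}\}\ge c$. By (\ref{quantile}),
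\[
\sum_{i\ge3}b_i^{-q}\le C\varepsilon^2.
\]
In particular $|z_3|\ge1$. Now $\sigma_i=q|z_i|^{q-1}d_i\le Cb_i^{q/2}$ for all $i$, and $\sigma_3\ge cb_3^{q/2}$. Hence $b_1,b_2\ge cb_3$, and $\sum_1^nb_i^{-q}\le C\varepsilon^2$. For small $\varepsilon$ this gives $|z_i|\geq1$ and $m_i/z_i\ge1/2$ for all $i$. Since $\theta_iz_i>0$,
\[
\langle\theta,y\rangle=\langle\theta,m\rangle\ge\tfrac12\langle\theta,z\rangle.
\]
So $\kappa\le2$ and $|y_i|\ge b_i/4$. Therefore $\sum|y_i|^{-q}\le C\varepsilon^2$.
\end{proof}

\begin{proof}[Verification of the examples]
In both cases the normalizing constants are absorbed into the $p_i$. In Example \ref{rough}, use the Taylor polynomial of $|\cdot|^{3/2}$ at $t$. The interpolation error at $u$ is at most $C(1+|u|)^{-1/2}$, and $\PP\{|Z_i|<t/2\}\le Ct^{-3/2}$. With the preceding proof this gives $\E r_i(Z_i)^2\le C/t$ and $\beta^{-2}\le t^{-3/2}$. Now apply (\ref{simple}).

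In Example \ref{sines}, take $p_i(t)=t^2/2$. Then $\beta^2=8\pi^2k^2$ and $Z_1+Z_2=4\pi k+W_1/(2\pi k)$. Hence $|r_1(Z_1)+r_2(Z_2)|\le W_1/(4\pi k)$, and $\mathcal E(p)\le C/k$. By periodicity, the tilts of $e^{-g_1}$ form a compact family up to translation, and none of them is normal.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKVZ} A. Avital, A. Kontorovich, R. Vershynin, G. Zou, Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
\bibitem{BE} G. Balkema, P. Embrechts, \emph{High Risk Scenarios and Extremes: A Geometric Approach}. European Mathematical Society, 2007.
\bibitem{BKR} A. A. Balkema, C. Kl\"uppelberg, S. I. Resnick, Densities with Gaussian tails. Proc. London Math. Soc. 66 (1993).
\bibitem{BLR} M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems. J. Comput. System Sci. 47 (1993).
\bibitem{BL} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. 22 (1976).
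\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8 (2001).
\bibitem{CS} M. Cule, R. Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat. 4 (2010).
\bibitem{DMR} L. Devroye, A. Mehrabian, T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\bibitem{Fr} D. J. Fresen, Exponential and Gaussian behavior in the tails of multivariate functions. arXiv:1108.5011.
\bibitem{Ge} H. Gebelein, Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. Z. Angew. Math. Mech. 21 (1941).
\bibitem{Hy} D. H. Hyers, On the stability of the linear functional equation. Proc. Nat. Acad. Sci. USA 27 (1941).
\bibitem{JS} W. B. Johnson, G. Schechtman, Sums of independent random variables in rearrangement invariant function spaces. Ann. Probab. 17 (1989).
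\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13 (1995).
\bibitem{Ka} A. Katsevich, Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604.
\bibitem{KK} A. Katsevich, A. Katsevich, Asymptotic analysis of rare events in high dimensions. arXiv:2511.13559.
\bibitem{LS} L. Lov\'asz, M. Simonovits, Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms 4 (1993).
\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007).
\bibitem{Ne} E. Nelson, The free Markoff field. J. Funct. Anal. 12 (1973).
\end{thebibliography}

\end{document}
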